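# Riemannian AMSGrad with an Arbitrary Isometry and Its Exact Asymptotic Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much error the transport of momentum can cause in Riemannian AMSGrad. The algorithm permits any isometry between consecutive tangent spaces, and the bound of Sakai and Iiduka for a constant momentum parameter $\beta$ contains a nonvanishing term $NGD\beta/(1-\beta)$. We show that such an error really occurs and that it has two sources. Almost surely, the worst cluster point of the iterates satisfies

$$\|p\|^2\le \beta^2\sigma^2+\frac{\beta^2}{1-\beta^2}\|q\|^2,$$

where $p$ is the projected gradient, $\sigma$ is the gradient noise, and $q$ is the constraint force. Conversely, every triple $(\|p\|,\|q\|,\sigma)$ satisfying this inequality occurs at a limit of the algorithm. For convex losses, the optimal nonvanishing term is $\sqrt NGD\beta$. On a single manifold, we also compute the exact worst-case error of each continuous transport rule. It is zero precisely when the rule from a point to itself is plus or minus the identity.

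## 1 Introduction

Learning problems such as Poincaré embeddings [10] require stochastic optimization on a Riemannian manifold. Bonnabel [4] analyzed stochastic gradient descent in this setting. Bécigneul and Ganea [2] extended AMSGrad [11] to products of manifolds, under the name RAMSGrad. Sakai and Iiduka [12] modified RAMSGrad and studied it with a constant learning rate $\alpha$ and a constant momentum parameter $\beta$. Their bound on the mean optimality gap has the form

$$\mathcal O(1/n)+C_1\alpha+C_2\beta .$$

These algorithms must move the momentum to a new tangent space at every step. In both [2] and [12], *any* isometry may be used for this purpose. Parallel transport is only one example.

In Euclidean space with the identity map, Alacaoglu et al. [1] showed that the apparent cost of constant momentum is an artifact of the analysis. One might expect the same of $C_2\beta$. The motivation of this paper is to find out where the algorithm can go when the isometry is arbitrary, and which isometries lead it to a solution.

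We obtain three answers.

1. **Possible limits.** One inequality describes exactly which values of the projected gradient, the noise, and the constraint force can occur together at a limit (Theorems 3.2 and 3.3). Its necessity does not require convexity.
2. **Optimal constant.** The term $C_2\beta$ cannot be removed. For $N$ factors, gradient bound $G$, and diameter $D$, the best constant is $C_2=\sqrt NGD$, for both the mean value and the last iterate (Theorem 3.1 and Corollary 3.1).
3. **Admissible isometries.** For $N=1$, each continuous transport rule has an explicit worst-case error (Theorem 3.4). For every $N$, we classify the continuous rules that solve all convex problems (Corollary 3.2).

The effect is visible in very simple problems. Suppose that the algorithm computes the midpoint of two points with $\beta=0.9$, using parallel transport multiplied by a sign. For a suitable sign rule, it converges to a point 90% of the way from the midpoint to one endpoint (Example 4.1).

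Section 2 fixes the notation and the problem. Section 3 states the results and compares them with earlier work. Section 4 gives examples, and Section 5 concludes. The proofs of the theorems and corollaries are in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Definitions, assumptions, and main problem

Let $M=M_1\times\cdots\times M_N$, where each $M_i$ is a finite-dimensional, complete, simply connected Riemannian manifold with sectional curvature in $[\kappa_i,0]$. The upper bound on the curvature makes explicit what [12] uses for logarithms and projections. We write $d$ and $d^i$ for the distances on $M$ and $M_i$, and we omit base points from norms and inner products.

We fix a smooth orthonormal frame on each $M_i$, for instance by radial parallel transport from one point. This identifies all tangent spaces of $M$ with a single Euclidean space.

**Assumption 2.1.**

- **(A1)** Each $X_i\subset M_i$ is nonempty, closed, and geodesically convex, with diameter at most $D$. We set $X:=X_1\times\cdots\times X_N$.
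- **(A2)** The losses $f_1,\dots,f_T:M\to\mathbb R$ are smooth, and $f:=\frac1T\sum_tf_t$. The indices $t_1,t_2,\dots$ are independent and uniform on $\{1,\dots,T\}$.

Assumption 2.1 is in force throughout. We call $(X,f_1,\dots,f_T)$ an *instance*, and we call it *convex* if every $f_t$ is geodesically convex. Let $\Pi_{X_i}$ be the metric projection onto $X_i$, and put

$$G:=\max_{t,\ x\in X}\|\operatorname{grad}f_t(x)\|,\qquad \zeta(\kappa,c):=\frac{c\sqrt{|\kappa|}}{\tanh(c\sqrt{|\kappa|})},\qquad \zeta:=\max_i\zeta(\kappa_i,D),$$

where $\zeta(\kappa,c):=1$ if $\kappa c=0$.

**Problem 2.1.** Find $x_*\in X$ such that $f(x_*)=f_*:=\min_Xf$.

**Definition 2.1 (Transport rule).** A *transport rule* $\varphi$ assigns a linear isometry $\varphi^i_{x\to y}:T_xM_i\to T_yM_i$ to every $i$ and all $x,y\in M_i$. We call the rule *continuous* if $(x,y)\mapsto\varphi^i_{x\to y}$ is continuous at every point of the diagonal. We write $R^i(x):=\varphi^i_{x\to x}$ and $R:=R^1\oplus\cdots\oplus R^N$.

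For $x\in X$, let $K(x)$ be the closure of $\{\lambda\log_xz:\lambda\ge0,\ z\in X\}$. It is a convex cone (Lemma A.4), and we denote the projection onto it by $\Pr_x$.

**Definition 2.2.** The *projected gradient*, *constraint force*, and *noise* at $x\in X$ are given by

$$p(x):=-{\Pr}_x(-\operatorname{grad}f(x)),\qquad q(x):=\operatorname{grad}f(x)-p(x),$$

$$\sigma(x)^2:=\frac1T\sum_{t=1}^T\|\operatorname{grad}f_t(x)-\operatorname{grad}f(x)\|^2 .$$

The vectors $p(x)$ and $q(x)$ are orthogonal. A point is stationary for Problem 2.1 exactly when $p(x)=0$, and $q=0$ in the interior of $X$.

**Definition 2.3.** A *worst cluster point* of a sequence $(x_n)\subset X$ is a cluster point $\bar x$ with $f(\bar x)=\limsup_nf(x_n)$.

Such a point exists because $X$ is compact. For a convergent sequence, it is the limit.

### 2.2 Background and motivation

The proofs in [2, 12] use only the length of the transported momentum. Bécigneul and Ganea [2, Section 4] noticed that their theorems do not depend on $\varphi$ and suggested that a particular choice might give better bounds. Sakai and Iiduka [12, Subsection 3.2] read the term $C_2\beta$ as a reason to try a small $\beta$.

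This leaves two issues. The first is whether the permitted isometries can cause a permanent error. The second is whether anything can be guaranteed for large $\beta$. Every point of a convex instance satisfies $f(x)-f_*\le\sqrt NGD$, so the term $NGD\beta/(1-\beta)$ gives no information once $\beta\ge1/(1+\sqrt N)$.

## 3 Modified RAMSGrad with an Arbitrary Isometry

### 3.1 The algorithm and its convergence analysis

We study the algorithm as it is stated in [12].

**Algorithm 1 (Modified RAMSGrad).** Choose $\alpha_n>0$, $\beta_{1n},\beta_2\in[0,1)$, $\epsilon>0$, and $x_1\in X$. Set $\tau_0=m_0=0$ and $v_0^i=\hat v_0^i=0$. For $n\ge1$, let $g_n:=\operatorname{grad}f_{t_n}(x_n)$ and compute, for each $i$,

$$
\begin{aligned}
m_n^i&=\beta_{1n}\tau_{n-1}^i+(1-\beta_{1n})g_n^i,\\
v_n^i&=\beta_2v_{n-1}^i+(1-\beta_2)\|g_n^i\|^2,\qquad \hat v_n^i=\max\{\hat v_{n-1}^i,v_n^i\}+\epsilon,\\
x_{n+1}^i&=\Pi_{X_i}\big[\exp_{x_n^i}(-\eta_n^im_n^i)\big],\qquad \eta_n^i:=\alpha_n/\sqrt{\hat v_n^i},\\
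\tau_n^i&=\varphi^i_{x_n^i\to x_{n+1}^i}(m_n^i).
\end{aligned}
$$

We begin with a finite-time bound that contains no factor $1/(1-\beta_{11})$.

**Theorem 3.1.** *Let $(\alpha_n)$ and $(\beta_{1n})$ be nonincreasing. For every convex instance, every transport rule, and every $n$,*

$$
\begin{aligned}
\mathbb E\Big[\frac1n\sum_{k=1}^nf(x_k)-f_*\Big]\le{}&\frac{1+\beta_{11}}2\left(\frac{ND^2\sqrt{G^2+n\epsilon}}{n\alpha_n}+\frac{\zeta G^2}n\sum_{k=1}^n\frac{\alpha_k}{\sqrt{k\epsilon}}\right)\\
&+\frac{\sqrt NGD}n\sum_{k=1}^n\beta_{1k}.
\end{aligned}\tag{1}
$$

*Proof.* See Appendix B.1.

The remaining results concern constant momentum.

**Assumption 3.1.** We have $\beta_{1n}=\beta\in(0,1)$, the sequence $(\alpha_n)$ is nonincreasing, and $\sum_n\alpha_n/\sqrt n=\infty$.

Both $\alpha_n=\alpha$ and $\alpha_n=\alpha/\sqrt n$ are allowed. If the series converges, the path of the iterates has finite length, by Lemma A.2.

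**Theorem 3.2 (Necessary condition).** *Under Assumption 3.1, for every instance and every transport rule, almost surely every worst cluster point $\bar x$ satisfies*

$$\|p(\bar x)\|^2\le\beta^2\sigma(\bar x)^2+\frac{\beta^2}{1-\beta^2}\|q(\bar x)\|^2.\tag{2}$$

*Proof.* See Appendix B.2.

Thus an isometry can turn noise or a constraint force into a bias. If neither is present at $\bar x$, then $\bar x$ is stationary, however close $\beta$ is to one.

The proofs of Theorems 3.1 and 3.2 use only that $\tau_n$ is determined by $t_1,\dots,t_n$ and that $\|\tau_n\|\le\|m_n\|$. They therefore also cover history-dependent isometries, nonexpansive vector transports, and momentum restarts. Nevertheless, fixed isometric rules already realize everything that (2) allows.

**Theorem 3.3 (Exactness).** *Suppose that Assumption 3.1 holds, $N=1$, and $\dim M\ge2$. For $P,Q,S\ge0$, the following are equivalent.*

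1. *$P^2\le\beta^2S^2+\beta^2Q^2/(1-\beta^2)$.*
2. *There are an instance on $M$ with two strongly geodesically convex losses, a transport rule, and a point $\bar x\in X$ with*
$$\|p(\bar x)\|=P,\qquad\|q(\bar x)\|=Q,\qquad\sigma(\bar x)=S,$$
*such that $x_n\to\bar x$ almost surely from every $x_1\in X$.*

*Proof.* See Appendix B.3.

Next we fix the rule. For $N=1$ and a continuous rule $\varphi$, define

$$C(\varphi,\beta):=\sup_{x\in M,\ \|u\|=1}\frac{\beta\sqrt{1-\langle u,R(x)u\rangle^2}}{\|u-\beta R(x)u\|}.\tag{3}$$

The quotient is the sine of the angle between $u$ and $u-\beta R(x)u$. With $\rho:=\langle u,R(x)u\rangle$, its squared denominator is $1-\rho^2+(\beta-\rho)^2$. Hence the quotient is at most $\beta$, with equality when $\rho=\beta$.

**Theorem 3.4 (Error of a continuous rule).** *Suppose that Assumption 3.1 holds, $N=1$, and $\varphi$ is continuous. Then $C(\varphi,\beta)$ is the smallest $C\ge0$ such that, for every convex instance,*

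$$\limsup_{n\to\infty}f(x_n)-f_*\le C\,GD\quad\text{almost surely.}$$

*Proof.* See Appendix B.4.

**Corollary 3.1 (Optimal constant).** *Under Assumption 3.1, every convex instance and every transport rule satisfy*

$$\limsup_{n\to\infty}f(x_n)-f_*\le\sqrt NGD\beta\quad\text{almost surely.}$$

*If $\alpha_n$ is constant, they also satisfy*

$$\mathbb E\Big[\frac1n\sum_{k=1}^nf(x_k)-f_*\Big]\le\mathcal O\Big(\frac1{\sqrt n}\Big)+\sqrt NGD\beta .$$

*If $\dim M_i\ge2$ for all $i$, there is a smooth rule, independent of $\beta$, for which the coefficient $\sqrt N\beta$ of $GD$ cannot be reduced in either bound.*

**Corollary 3.2 (Admissible rules).** *Under Assumption 3.1, a continuous rule gives $f(x_n)\to f_*$ almost surely on every convex instance if and only if, for each $i$, either $R^i\equiv I$ or $R^i\equiv-I$.*

*Proofs.* See Appendix C.

### 3.2 Comparison with the existing results

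**Arbitrary isometries.** To our knowledge, the strongest earlier statement for this setting is [12, Theorem 3.1]. Its right-hand side is

$$\frac1{1-\beta_{11}}\left(\frac{NGD^2}{2n\alpha_n}+\frac{G^2\sum_i\zeta(\kappa_i,D)}{2\sqrt\epsilon\,n}\sum_{k=1}^n\alpha_k+\frac{NGD}n\sum_{k=1}^n\beta_{1k}\right).$$

Theorem 3.1 reduces the last term by the factor $\sqrt N/(1-\beta_{11})$, and Corollary 3.1 shows that no further reduction is possible for constant momentum. We know of no earlier lower bound or description of the limits for arbitrary isometries.

The first term above relies on the estimate $\hat v_n^i\le G^2$ in [12, Lemma A.2]. That estimate fails for the stated algorithm, because $\epsilon$ is added at every step and so $\hat v_n^i\ge n\epsilon$. This accounts for the factor $\sqrt{G^2+n\epsilon}$ in (1) and for the absence of $C_1\alpha$ from Corollary 3.1. If one instead sets $\hat v_n^i=\epsilon+\max_{k\le n}v_k^i$, our proof gives (1) with $n\epsilon$ and $k\epsilon$ replaced by $\epsilon$.

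**Particular transports.** Sublinear regret with constant momentum is known for the identity map in Euclidean space [1]. Adaptive methods on embedded submanifolds are analyzed in [13], and the effect of holonomy on momentum is discussed in [7]. Corollary 3.2 covers parallel transport and identifies every other continuous rule that works. It is consistent with the observation in [12] that $\beta=0.9$ and $\beta=0.001$ behave similarly under parallel transport, although the loss in that experiment is not convex.

**Techniques.** Gradient methods with a bias of *prescribed* size have a well-developed theory [3, 9, 14]. Lemma A.7 adapts its descent argument; compare [3, Lemma 4]. Our use of limit curves follows the ODE method [6]. Energy and passivity arguments for momentum are also known [8, 15]. In particular, Lemma A.3 is a time-domain form of the classical fact that $(z-\beta)/(1-\beta z)$ has modulus one on the unit circle. Our contribution is to observe that this identity survives arbitrary isometries and to derive from it the exact size of the bias.

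## 4 Examples

In this section, $N=1$ and Assumption 3.1 holds. The constructions for Theorems 3.3 and 3.4 use geodesic segments as feasible sets. The following examples show that both sources of error also appear on sets with nonempty interior. Their proofs are in Appendix D.

### 4.1 Fréchet means

**Example 4.1.** Let $f_t=\frac12d(\cdot,a_t)^2$ with $a_t\in X$, and put $V:=\frac1{2T^2}\sum_{t,t'}d(a_t,a_{t'})^2$. For every transport rule,

$$\limsup_{n\to\infty}d(x_n,x_*)\le\beta\sqrt V\quad\text{almost surely.}\tag{4}$$

Equality occurs on every $M$, including the Poincaré ball. Let $\ell$ be a unit-speed geodesic, let the data be $\ell(-1)$ and $\ell(1)$, and let $X$ be the closed unit ball about $x_*=\ell(0)$. Then $V=1$. There is a rule, equal to parallel transport up to a sign at each pair of points, for which the algorithm started at the solution $x_*$ converges almost surely to $\ell(\beta)$.

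### 4.2 One rule that misses every noisy interior solution

**Example 4.2.** Let $e$ be a continuous unit vector field, and choose any rule with $\varphi_{x\to y}(\log_xy)=-d(x,y)e(y)$. Put

$$\sigma_1(x):=\min_{a\in T_xM}\frac1T\sum_{t=1}^T\|\operatorname{grad}f_t(x)-a\|.$$

For every instance, almost surely, if $x_n$ converges to an interior point $\bar x$ of $X$, then

$$\beta\sigma_1(\bar x)\le\|\operatorname{grad}f(\bar x)\|\le\beta\sigma(\bar x).$$

Since $\sigma_1>0$ wherever $\sigma>0$, this rule has probability zero of converging to an interior solution with nonzero noise.

### 4.3 Ball constraints

**Example 4.3.** Let $X$ be a closed ball of positive radius, and let $\varphi$ be continuous. Suppose that a solution $x_*\in\partial X$ has $\operatorname{grad}f(x_*)\ne0$. Then $x_n\to x_*$ has probability zero unless the normal to $\partial X$ at $x_*$ is an eigenvector of $R(x_*)$.

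## 5 Conclusion

The freedom to choose the isometry in RAMSGrad has an exact cost. Inequality (2) describes the possible biases, the optimal momentum term for convex problems is $\sqrt NGD\beta$, and a continuous rule is free of error precisely when it reduces to $\pm I$ on the diagonal in each factor. Our last-iterate results are asymptotic; we have not determined the rate at which the last iterate approaches these bounds.

## Appendix A. Lemmas

The first lemma is due to Zhang and Sra [16, Lemma 5].

**Lemma A.1.** *If a geodesic triangle in $M_i$ has side lengths $a,b,c$ and angle $A$ between the sides $b$ and $c$, then*
$$a^2\le\zeta(\kappa_i,c)b^2+c^2-2bc\cos A .$$

Put $h_n:=\alpha_n/\sqrt{n\epsilon}$.

**Lemma A.2.** *We have $\|m_n\|\le G$ and $n\epsilon\le\hat v_n^i\le G^2+n\epsilon$. Consequently, $\eta_n^i\le h_n$, $\eta_n^i/h_n\to1$, and $d(x_n,x_{n+1})\le Gh_n$. Moreover, for $z\in X_i$,*

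$$d^i(x_{n+1}^i,z)^2\le d^i(x_n^i,z)^2+2\eta_n^i\langle m_n^i,\log_{x_n^i}z\rangle+\zeta(\eta_n^i)^2\|m_n^i\|^2.\tag{5}$$

*Proof.* The first two bounds follow by induction, using $\|\tau_n\|\le\|m_n\|$ and $v_n^i\le G^2$. The projection $\Pi_{X_i}$ is nonexpansive [5, Proposition II.2.4]. This gives the bound on $d(x_n,x_{n+1})$. It also gives (5) when combined with Lemma A.1 for the triangle with vertices $x_n^i$, $z$, and $\exp_{x_n^i}(-\eta_n^im_n^i)$. ∎

**Lemma A.3 (Energy identity).** *Let $b\in[0,1)$, $m=b\tau+(1-b)g$, and $u=(1+b)\tau-bg$. Then*

$$(1+b)m=g+bu,\qquad\|u\|^2=\|g\|^2+\frac{1+b}{1-b}\big(\|\tau\|^2-\|m\|^2\big).$$

*Proof.* The first identity is immediate. In the expansion of $\|u\|^2+\frac{1+b}{1-b}\|m\|^2$, the cross terms cancel. The coefficient of $\|g\|^2$ is $b^2+(1-b^2)=1$. The coefficient of $\|\tau\|^2$ is $(1+b)^2+b^2\frac{1+b}{1-b}=\frac{1+b}{1-b}$. ∎

For a smooth function $F$, let $p_F$ and $q_F$ be defined as in Definition 2.2, with $F$ in place of $f$. We use the standard characterization of the projection $w$ of a vector $v$ onto a closed convex cone $K$:

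$$w\in K,\qquad\langle v-w,w\rangle=0,\qquad\langle v-w,u\rangle\le0\quad(u\in K).\tag{6}$$

**Lemma A.4.** *The cone $K(x)$ is convex and is the product of the corresponding cones of the $X_i$. The function $\|p_F\|$ is lower semicontinuous on $X$. For a convex instance,*

$$f(x)-f_*\le\sqrt ND\,\|p(x)\|.\tag{7}$$

*Proof.* Before taking the closure, the cone consists of the vectors $u$ with $\exp_x(su)\in X$ for all small $s>0$. This gives the product structure. For two such vectors $u$ and $w$, the midpoint of $\exp_x(su)$ and $\exp_x(sw)$ lies in $X$ and has velocity $(u+w)/2$ at $s=0$. Hence $K(x)$ is convex.

By (6), $\|p_F(x)\|$ is the supremum of $0$ and the numbers

$$\langle-\operatorname{grad}F(x),\log_xz\rangle/d(x,z),\qquad z\in X\setminus\{x\}.$$

Each quotient is continuous in $x\ne z$, which gives lower semicontinuity. Taking $z=x_*$ and using convexity gives (7). ∎

For the rest of this appendix, Assumption 3.1 holds. Then $h_n$ decreases to zero, $h_n=\mathcal O(n^{-1/2})$, and $s_n:=\sum_{k<n}h_k\to\infty$. For any sequence $(a_k)$, let $a[s]:=a_k$ for $s\in[s_k,s_{k+1})$.

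Fix a sample path and indices $n_j\to\infty$. By Lemma A.2 and the Arzelà–Ascoli theorem, a subsequence of $x[s_{n_j}+\cdot]$ converges locally uniformly to a Lipschitz curve $\gamma:\mathbb R\to X$. We call $\gamma$ a *limit curve*. Every value of $\gamma$ is a cluster point of $(x_n)$, and every cluster point equals $\gamma(0)$ for some limit curve.

We say that a bounded sequence $(a_k)$ has *mean* $\bar a$ if $a[s_{n_j}+\cdot]\to\bar a$ weakly in $L^2$ on every bounded interval. We always pass to a further subsequence along which the finitely many sequences under discussion have means. We use the following standard properties of weak limits.

- Means are linear and preserve inequalities almost everywhere. A sequence tending to zero has mean zero.
- If $A$ is a continuous matrix-valued function, then $A(x_k)a_k$ has mean $A(\gamma)\bar a$.
- Almost everywhere, $\|\bar a\|^2$ is at most the mean of $\|a_k\|^2$. This is weak lower semicontinuity of the norm, applied on each interval.

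**Lemma A.5.** *(i) If $(a_k)$ is bounded, then $a_k-a_{k-1}$ has mean zero. (ii) If $(Z_k)$ is a martingale difference sequence bounded by a constant $B$, then almost surely it has mean zero for every choice of $(n_j)$.*

*Proof.* For bounded functions, it suffices to show that the integrals over intervals tend to zero. For (i), summation by parts gives

$$\Big\|\sum_{k=n}^lh_k(a_k-a_{k-1})\Big\|\le2h_n\sup_k\|a_k\|.$$

For (ii), we may assume that $Z_k$ is scalar. If $s_l\le s_n+1$, then $\sum_{k=n}^{l-1}h_k^2\le h_n$. The maximal Azuma–Hoeffding inequality therefore gives

$$\mathbb P\Big(\max_{l\ge n:\ s_l\le s_n+1}\Big|\sum_{k=n}^{l-1}h_kZ_k\Big|>\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2B^2h_n}\Big).$$

The right-hand side is summable in $n$ for every $\delta>0$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma A.6.** *Along every limit curve, for almost every $s$,*
$$\dot\gamma={\Pr}_\gamma(-\bar m),\qquad \frac{d}{ds}F(\gamma)=\langle p_F(\gamma),\dot\gamma\rangle\quad\text{for every smooth }F.$$

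*Proof.* Summing (5) over $i$ gives, for $z\in X$,

$$d(x_{k+1},z)^2-d(x_k,z)^2\le2h_k\big(\langle m_k,\log_{x_k}z\rangle+o(1)\big).$$

Summing over $k$ and passing to the limit, we obtain, for $a<b$,

$$d(\gamma(b),z)^2-d(\gamma(a),z)^2\le2\int_a^b\langle\bar m,\log_\gamma z\rangle\,ds .$$

Let $s$ be both a differentiability point of $\gamma$ and a Lebesgue point of $\bar m$. The gradient of $d(\cdot,z)^2$ at $x$ is $-2\log_xz$. Hence $\langle-\bar m-\dot\gamma,u\rangle\le0$ for $u=\log_\gamma z$, and therefore for all $u\in K(\gamma)$.

Both vectors $\pm\dot\gamma(s)=\lim_{\delta\downarrow0}\delta^{-1}\log_{\gamma(s)}\gamma(s\pm\delta)$ lie in $K(\gamma)$. Thus $\langle-\bar m-\dot\gamma,\dot\gamma\rangle=0$, and (6) gives the first claim. By (6), we also have $\langle q_F,\pm\dot\gamma\rangle\ge0$, which gives the second. ∎

**Lemma A.7.** *Fix a sample path, a smooth function $F$, and a continuous function $r:X\to[0,\infty)$. Suppose that, along every limit curve and for almost every $s$,*

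$$\|p_F(\gamma)\|>r(\gamma)\quad\Longrightarrow\quad\frac d{ds}F(\gamma)<0.\tag{8}$$

*Then every cluster point $\bar x$ with $F(\bar x)=\limsup_nF(x_n)$ satisfies $\|p_F(\bar x)\|\le r(\bar x)$. Condition (8) holds if, for almost every $s$, there are $c>0$ and a vector $v$ such that*

$$c\dot\gamma={\Pr}_\gamma(-v),\qquad\|v-\operatorname{grad}F(\gamma)\|\le r(\gamma).\tag{9}$$

*Proof.* Take a limit curve with $\gamma(0)=\bar x$. If $\|p_F(\bar x)\|>r(\bar x)$, the same inequality holds near $\bar x$, by Lemma A.4. Then (8) gives $F(\gamma(-\delta))>F(\bar x)$ for small $\delta>0$. This is impossible because $\gamma(-\delta)$ is a cluster point.

Under (9), nonexpansiveness of $\Pr_\gamma$ gives $\|c\dot\gamma+p_F\|\le r$. Lemma A.6 then yields

$$c\,\frac d{ds}F(\gamma)\le-\|p_F\|\big(\|p_F\|-r\big),$$

which implies (8). ∎

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 3.1

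The case $G=0$ is trivial. Write $b_k:=\beta_{1k}$, $l_k:=\log_{x_k}x_*$, and $u_k:=(1+b_k)\tau_{k-1}-b_kg_k$. Since $x_k$ is independent of $t_k$, convexity gives $\mathbb E[f(x_k)-f_*]\le\mathbb E\langle-g_k,l_k\rangle$. By Lemma A.3 and $\|l_k\|\le\sqrt ND$,

$$\langle-g_k,l_k\rangle\le(1+b_k)\langle-m_k,l_k\rangle+\sqrt ND\,b_k\|u_k\|.\tag{10}$$

Consider the first term. Fix $i$, and put $\delta_k:=d^i(x_k^i,x_*^i)^2\le D^2$ and $\omega_k:=(1+b_k)/(2\eta_k^i)$. Inequality (5) gives

$$(1+b_k)\langle-m_k^i,l_k^i\rangle\le\omega_k(\delta_k-\delta_{k+1})+\frac{1+b_1}2\,\zeta h_k\|m_k^i\|^2 .$$

Both $b_k$ and $\eta_k^i$ are nonincreasing. Hence $\omega_k-\omega_{k-1}$ is at most the nonnegative number $\frac{1+b_1}2(1/\eta_k^i-1/\eta_{k-1}^i)$. Summing by parts in $k$ and then summing over $i$, we obtain

$$\sum_{k=1}^n(1+b_k)\langle-m_k,l_k\rangle\le\frac{1+b_1}2\Big(\sum_{i=1}^N\frac{D^2}{\eta_n^i}+\zeta G^2\sum_{k=1}^nh_k\Big).\tag{11}$$

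For the second term, Lemma A.3 and $\|\tau_{k-1}\|\le\|m_{k-1}\|$ give

$$2G\|u_k\|\le G^2+\|u_k\|^2\le2G^2+\frac{1+b_k}{1-b_k}\big(\|m_{k-1}\|^2-\|m_k\|^2\big).$$

The weights $c_k:=b_k(1+b_k)/(1-b_k)$ are nonincreasing and $m_0=0$, so

$$\sum_{k=1}^nc_k\big(\|m_{k-1}\|^2-\|m_k\|^2\big)=\sum_{k=1}^{n-1}(c_{k+1}-c_k)\|m_k\|^2-c_n\|m_n\|^2\le0 .$$

Therefore $\sum_kb_k\|u_k\|\le G\sum_kb_k$. Combining this with (10), (11), and $1/\eta_n^i\le\sqrt{G^2+n\epsilon}/\alpha_n$ proves (1). ∎

### B.2 Proof of Theorem 3.2

Put

$$\mu_k:=\operatorname{grad}f(x_k),\qquad\xi_k:=g_k-\mu_k,\qquad w_k:=(1+\beta)\tau_{k-1}-\beta\mu_k .$$

The vectors $\mu_k$ and $w_k$ are determined by $t_1,\dots,t_{k-1}$. Lemma A.3 with $u=w_k-\beta\xi_k$ gives

$$(1+\beta)m_k=\mu_k+\beta w_k+(1-\beta^2)\xi_k$$

and

$$\|w_k\|^2\le\|\mu_k\|^2+(1-\beta^2)\sigma(x_k)^2+Z_k+\frac{1+\beta}{1-\beta}\big(\|m_{k-1}\|^2-\|m_k\|^2\big),$$

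where

$$Z_k:=2\langle\mu_k+\beta w_k,\xi_k\rangle+(1-\beta^2)\big(\|\xi_k\|^2-\sigma(x_k)^2\big).$$

Both $(\xi_k)$ and $(Z_k)$ are bounded martingale difference sequences. Take means and apply Lemma A.5. Almost surely, along every limit curve and for almost every $s$,

$$\|(1+\beta)\bar m-\operatorname{grad}f(\gamma)\|=\beta\|\bar w\|\le r(\gamma),\qquad r:=\beta\sqrt{\|\operatorname{grad}f\|^2+(1-\beta^2)\sigma^2}.$$

By Lemma A.6, condition (9) holds with $F=f$, $c=1+\beta$, and $v=(1+\beta)\bar m$. Lemma A.7 gives

$$\|p(\bar x)\|\le r(\bar x).\tag{12}$$

Squaring (12) and substituting $\|\operatorname{grad}f\|^2=\|p\|^2+\|q\|^2$ yields (2). ∎

### B.3 Proof of Theorem 3.3

Theorem 3.2 shows that statement 2 implies statement 1. Assume statement 1.

**The instance.** Let $\ell$ be a unit-speed geodesic, $X:=\ell([-1,1])$, and $\bar x:=\ell(0)$. Use a frame that is parallel along $\ell$, with first two vectors $e_1=\dot\ell$ and $e_2$. We write vectors in their span as pairs.

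Cutting off the first two Fermi coordinates along $\ell$ gives smooth, compactly supported functions $\lambda_1,\lambda_2$ with $\operatorname{grad}\lambda_j=e_j$ on $X$. Define

$$f_\pm:=\frac L2d(\cdot,\bar x)^2+(P\pm S)\lambda_1+Q\lambda_2 .$$

The Hessian of $\frac12d(\cdot,\bar x)^2$ is at least $I$, so both losses are strongly geodesically convex for large $L$. On $X$,

$$\operatorname{grad}f_\pm(\ell(y))=(Ly+P\pm S,\ Q).$$

Since $K(\bar x)=\mathbb Re_1$, the point $\bar x$ has the required values $P$, $Q$, and $S$.

**The rule.** The quadratic equation

$$P^2+(\theta-Q)^2=\beta^2(S^2+\theta^2)$$

in $\theta$ has discriminant $4[\beta^2Q^2-(1-\beta^2)(P^2-\beta^2S^2)]$, which is nonnegative by statement 1. Take a real root $\theta$, and set

$$m_\pm:=(1-\beta)(\pm S,\theta),\qquad\tau_*:=\frac{1-\beta}\beta(-P,\ \theta-Q).$$

Then $\|\tau_*\|=\|m_+\|$, so some $U\in O(2)$ satisfies $Um_+=\tau_*$. Moreover,

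$$m_\pm=\beta\tau_*+(1-\beta)(P\pm S,\ Q).\tag{13}$$

Let $\chi(y,y'):=1$ if $y'<y$ or $y'=-1$, and let $\chi(y,y'):=-1$ otherwise. For $y,y'\in[-1,1]$, define

$$\varphi_{\ell(y)\to\ell(y')}(a,b):=U\big(\chi(y,y')a,\ b\big).$$

Use parallel transport on the orthogonal complement and for all other pairs of points. All momenta then stay in the span of $e_1$ and $e_2$.

Write $x_n=\ell(y_n)$ and $m_n=(m_{n,1},m_{n,2})$. The number $y_{n+1}$ minimizes over $[-1,1]$ the strictly convex function

$$y\mapsto d\big(\ell(y),\exp_{x_n}(-\eta_nm_n)\big)^2,$$

whose derivative at $y_n$ is $2\eta_nm_{n,1}$. If $m_{n,1}>0$, then $y_{n+1}<y_n$ or $y_{n+1}=-1$. If $m_{n,1}<0$, then $y_{n+1}\ge y_n$ and $y_{n+1}>-1$. In every case,

$$\tau_n=U\big(|m_{n,1}|,\ m_{n,2}\big).\tag{14}$$

**Convergence.** Let $\varsigma_n\in\{+,-\}$ be the sign of the loss sampled at step $n$. Put $a_n:=m_n-m_{\varsigma_n}$ and $b_n:=\tau_n-\tau_*$. The map in (14) is 1-Lipschitz and sends both $m_+$ and $m_-$ to $\tau_*$. Together with (13), this gives

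$$a_n=\beta b_{n-1}+(1-\beta)\operatorname{grad}F(x_n),\qquad\|b_n\|\le\|a_n\|,$$

where $F:=\frac L2d(\cdot,\bar x)^2$. This is a noise-free momentum recursion for $F$. As in Appendix B.2, Lemmas A.3 and A.5(i) give

$$\|(1+\beta)\bar a-\operatorname{grad}F(\gamma)\|\le\beta\|\operatorname{grad}F(\gamma)\| .$$

The first component of $m_n-a_n$ is the martingale difference $\varsigma_n(1-\beta)S$. Almost surely, therefore, $\bar m$ and $\bar a$ have the same first component. Since $K(\gamma)\subset\mathbb Re_1$, Lemma A.6 gives $\dot\gamma=\Pr_\gamma(-\bar a)$.

We can now apply Lemma A.7 with $r=\beta\|\operatorname{grad}F\|$. Here $p_F=\operatorname{grad}F$, because $-\operatorname{grad}F(x)=L\log_x\bar x\in K(x)$. Since $\beta<1$, a cluster point at which $F$ equals $\limsup_nF(x_n)$ must have $\operatorname{grad}F=0$. Hence $\limsup_nF(x_n)=0$, that is, $x_n\to\bar x$. ∎

### B.4 Proof of Theorem 3.4

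Continuity of the rule, compactness of $X$, and $d(x_{k-1},x_k)\to0$ give

$$m_k=\beta R(x_k)m_{k-1}+(1-\beta)g_k+o(1).$$

By Lemma A.5, almost surely every limit curve satisfies, for almost every $s$,

$$(I-\beta R(\gamma))\bar m=(1-\beta)\operatorname{grad}f(\gamma).\tag{15}$$

This identity holds for every $N$.

**Upper bound.** If $\bar m\ne0$, then by (15) the angle between $\bar m$ and $\operatorname{grad}f$ is acute, and its sine is at most $C(\varphi,\beta)$. The orthogonal projection of $\operatorname{grad}f$ onto $\mathbb R\bar m$ is therefore $c\bar m$ with $c>0$, and

$$\|c\bar m-\operatorname{grad}f\|\le C(\varphi,\beta)G .$$

If $\bar m=0$, then $\operatorname{grad}f=0$, and the same inequality holds with $c=1$. Lemmas A.6 and A.7 give $\|p(\bar x)\|\le C(\varphi,\beta)G$ at a worst cluster point. Inequality (7) gives the bound.

**Lower bound.** There is nothing to prove if $C(\varphi,\beta)=0$, so let $0<C'<C(\varphi,\beta)$. Choose $x$ and a unit vector $u$ for which the quotient in (3) exceeds $C'$. Let $g$ be the unit vector in the direction of $u-\beta R(x)u$.

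The component of $g$ orthogonal to $u$ has length greater than $C'$. Normalizing it and tilting it slightly toward $-u$, we obtain a unit vector $e$ with

$$\langle e,g\rangle>C',\qquad\langle e,u\rangle<0 .$$

Put $\ell(y):=\exp_x(ye)$, $X:=\ell([-D,0])$, $T:=1$, and $f:=\frac12d(\cdot,\exp_x(-g))^2$. Then $\operatorname{grad}f(x)=g$, and $(I-\beta R(x))^{-1}g$ is a positive multiple of $u$. By continuity, there is $\delta>0$ such that, for all small $D$,

$$(1-\beta)\big\langle(I-\beta R)^{-1}\operatorname{grad}f,\ \dot\ell\big\rangle\le-\delta\quad\text{on }X .$$

Let $\gamma=\ell(y(\cdot))$ be a limit curve. By (15) and Lemma A.6, we have $\dot y\ge\delta$ almost everywhere on $\{y<0\}$ and $\dot y=0$ almost everywhere on $\{y=0\}$. If $y(0)<0$, then $y(s)\le y(0)+\delta s$ for all $s<0$, which contradicts $y\ge-D$. Thus every cluster point equals $x$, and $x_n\to x$.

As $D\to0$, we have $G\to1$ and

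$$\frac{f(x)-f_*}D\ge\frac{f(\ell(0))-f(\ell(-D))}D\longrightarrow\langle g,e\rangle>C'.\tag{16}$$

Hence $\lim_nf(x_n)-f_*>C'GD$ for small $D$. ∎

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 3.1.* Since $\|\operatorname{grad}f\|^2+\sigma^2\le G^2$, inequality (12) gives $\|p(\bar x)\|\le\beta G$. The first bound follows from (7). The second follows from (1) and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$.

For optimality, let $\varphi^i_{x\to y}$ be the matrix $\operatorname{diag}(-1,1,\dots,1)$ in the fixed frame. As $u$ ranges over unit vectors, $\langle u,R^iu\rangle$ takes every value in $[-1,1]$, including $\beta$. Thus $C(\varphi^i,\beta)=\beta$.

Given $0<C'<\beta$, take the instance of Appendix B.4 in each factor, with a common small $D$, and add the $N$ losses. The algorithm runs separately in each factor. By (16), its iterates converge to a point with optimality gap greater than $NC'D$, while $G\to\sqrt N$ as $D\to0$. The ratio of the gap to $GD$ can therefore be made arbitrarily close to $\sqrt N\beta$. The mean value $\frac1n\sum_kf(x_k)$ has the same limit as $f(x_n)$. ∎

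*Proof of Corollary 3.2.* Suppose that each $R^i$ is $I$ or $-I$. By (15), $\bar m^i=c_i(\operatorname{grad}f)^i$ with $c_i\in\{1,\frac{1-\beta}{1+\beta}\}$. Since $K(\gamma)$ is a product, Lemma A.6 gives

$$\dot\gamma^i=-c_ip^i,\qquad\frac d{ds}f(\gamma)=-\sum_{i=1}^Nc_i\|p^i\|^2 .$$

Thus (8) holds with $r=0$. Lemma A.7 and (7) give $f(x_n)\to f_*$.

Conversely, suppose that $R^i(x)\ne\pm I$ for some $i$ and $x$. Then some unit vector is not an eigenvector of $R^i(x)$, so $C(\varphi^i,\beta)>0$. Appendix B.4, with the other feasible sets taken to be points, gives an instance on which the algorithm fails. Finally, if $R^i(x)\in\{I,-I\}$ for all $x$, the sign is constant because $R^i$ is continuous and $M_i$ is connected. ∎

## Appendix D. Proofs for the Examples

*Example 4.1.* Here $-\operatorname{grad}f(x)=\frac1T\sum_t\log_xa_t\in K(x)$, so $q\equiv0$. Since $\log_x$ is nonexpansive in nonpositive curvature,

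$$\sigma(x)^2=\frac1{2T^2}\sum_{t,t'}\|\log_xa_t-\log_xa_{t'}\|^2\le V .$$

The function $f$ is 1-strongly convex, so

$$\tfrac12d(x,x_*)^2\le f(x)-f_*\le\tfrac12\|\operatorname{grad}f(x)\|^2 .$$

Theorem 3.2 gives $\limsup_nf(x_n)-f_*\le\beta^2V/2$, and (4) follows.

For equality, let $\varphi_{\ell(y)\to\ell(y')}$ be parallel transport multiplied by $-\chi(y,y')$, with $\chi$ as in Appendix B.3, and use parallel transport elsewhere. The iterates stay on $\ell([-1,1])$, where the sample gradients are $((y-\beta)+\beta\pm1)e_1$. The argument of Appendix B.3 now applies with $L=S=1$, $P=\beta$, $Q=\theta=0$, $U=-I$, and $F=\frac12d(\cdot,\ell(\beta))^2$. It gives $x_n\to\ell(\beta)$. ∎

*Example 4.2.* The upper bound is (2) with $q=0$. If $x_n\to\bar x\in\operatorname{int}X$, the projection is eventually inactive. Then $\log_{x_n}x_{n+1}=-\eta_nm_n$, and so $\tau_n=\|m_n\|e(x_{n+1})$. Every limit curve is constant, and Lemma A.6 gives $\bar m=0$.

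By the definition of $\sigma_1$,

$$\mathbb E\big[\|m_n\|\ \big|\ t_1,\dots,t_{n-1}\big]\ge(1-\beta)\sigma_1(x_n).$$

The function $\sigma_1$ is continuous. Hence, by Lemma A.5(ii), the mean $\rho$ of $\|m_n\|$ is at least $(1-\beta)\sigma_1(\bar x)$. Taking means in the momentum update gives

$$0=\beta\rho\,e(\bar x)+(1-\beta)\operatorname{grad}f(\bar x),$$

which proves the lower bound. ∎

*Example 4.3.* Let $\nu$ be the outward unit normal at $x_*$. If $x_n\to x_*$, Lemma A.6 gives $\Pr_{x_*}(-\bar m)=0$, so $\bar m$ is a multiple of $\nu$. Optimality makes $\operatorname{grad}f(x_*)$ a nonzero multiple of $\nu$. On the almost sure event where (15) holds, it follows that $R(x_*)\nu$ is parallel to $\nu$. ∎
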